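# The Optimal Payoff–Backlog Trade-off in Queueing Systems with Uncertain Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a service platform whose clients arrive without class labels, bring $N$ tasks on average, and produce random payoffs that depend on the class and the server. The operator knows none of the statistics. Hsu, Xu, Lin and Bell gave a policy that keeps $O(V)$ clients in the system and whose payoff gap to an oracle over $T$ slots is $O(1/V+\sqrt{\log N/N}+NV/T)$. We give a policy with the same information and the same order of backlog whose gap is $O(e^{-cV})+(K+o(1))\log N/N+O(NV/T)$ whenever the oracle's linear program has a unique dual solution, which holds for almost all arrival rates. The constant $K$ is explicit, and no policy can improve it, even with full knowledge of the statistics. When $K=0$, the learning term is $O(1/N)$. Thus a backlog of order $\log N$ suffices for optimal learning. We prove that this order is necessary whenever some server has a positive shadow price. When the dual solution is not unique, our bound holds with $1/V$ in place of $e^{-cV}$, and this order is also optimal.

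## 1 Introduction

Labor markets, crowd-sourcing sites and advertising platforms route the tasks of a changing population of clients to servers of limited capacity. The operator must learn from noisy payoffs which servers suit a client before she leaves. It must also keep some clients waiting, so that scarce servers always have suitable work. This paper asks how much payoff must be lost, and how many clients must wait, when nothing about the clients is known in advance.

**Prior Work:** Hsu, Xu, Lin and Bell [HXLB18] introduced the model studied here. Their utility-guided algorithm has mean backlog $O(V)$, and their main theorem bounds its payoff gap by

$$\frac{\beta_1}{V}+\beta_2\sqrt{\frac{\log N}{N}}+\beta_3\frac{N(V+1)}{T}. \tag{1}$$

They ask whether the middle term can be lowered to $\log N/N$. Johari, Kamble and Kanoria [JKK21] attain that order, with the optimal constant, in a steady-state continuum model with known statistics. Lowering the middle term alone has limited value in a queueing system. For the first term of (1) to be as small as $\log N/N$, the backlog must be of order $N/\log N$.

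**Our Contributions:** We improve the first two terms of (1) with a single algorithm, which knows only the server capacities, and we prove lower bounds.

- *Backlog.* If the oracle's dual solution is unique, the term $1/V$ becomes $e^{-cV}$. Otherwise it stays $1/V$. The second rate is optimal, and so is the first, up to the constant $c$, when some server has a positive price.
- *Horizon.* With a unique dual solution, tuning $V$ makes the sum of the first and third terms $O((N/T)\log(T/N))$. The corresponding sum in (1) is at least of order $\sqrt{N/T}$.
- *Learning.* The middle term becomes $(K+o(1))\log N/N$, where $K$ is the best constant available to a policy that knows all the statistics. For almost every payoff matrix $K=0$, and the term is then $O(1/N)$.

Our constants depend on the payoff matrix, whereas those in (1) do not. Section 5 shows that such dependence is unavoidable at these rates.

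Section 2 defines the model, and Section 3 discusses earlier approaches. Section 4 contains the algorithm and the main results, Section 5 gives examples, and Section 6 proves the main theorem. The remaining proofs are in the appendix.

## 2 System Model

We use the model of [HXLB18]. The system starts empty. At the beginning of each slot $t\ge1$ at most one client arrives, and she is of class $i\in\{1,\dots,I\}$ with probability $\lambda_i/N$. Here $\lambda_i>0$, $\lambda=\sum_i\lambda_i$ and $N>\max\{1,\lambda\}$. Her number of tasks is geometric on $\{1,2,\dots\}$ with mean $N$, and she leaves after her last task.

Server $j\in\{1,\dots,J\}$ has $\mu_j\ge1$ units, each able to serve one task per slot. We assume $\lambda<\mu=\sum_j\mu_j$. A class-$i$ task served at $j$ yields a Bernoulli payoff with mean $C_{ij}\in[0,1]$. All these random draws are independent. By merging classes, we may assume that the rows of $C$ are distinct.

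In each slot a policy gives every unit to a client or leaves it idle. Units are processed in a fixed order, and a unit whose client has no task left earns nothing. The policy observes arrivals, payoffs and departures, but not classes or remaining task counts. Let $n(t)$ be the number of clients present in slot $t$, and let $R_T$ be the expected payoff per slot over the first $T$ slots.

An *instance* is a triple $(\boldsymbol\lambda,\boldsymbol\mu,C)$. Positive constants $c,c_0,c_1$ and all constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the instance. The value of $c$ may change between uses. Norms are Euclidean unless stated otherwise.

**The Oracle:** Define

$$R(\boldsymbol\nu,\boldsymbol\sigma)=\max\Big\{C\cdot x:\ x\ge0,\ \sum_jx_{ij}=\nu_i,\ \sum_ix_{ij}\le\sigma_j\Big\}, \tag{2}$$

and let $X(\boldsymbol\nu,\boldsymbol\sigma)$ be the set of maximizers. The oracle's payoff is $R^*=R(\boldsymbol\lambda,\boldsymbol\mu)$, and the *payoff gap* is $G_T=R^*-R_T$. Let $\bar x_{ij}$ be the largest value of $x_{ij}$ on $X(\boldsymbol\lambda,\boldsymbol\mu)$. Put

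$$S_i=\{j:\bar x_{ij}>0\},\qquad \kappa=\min_{i,\ j\in S_i}\bar x_{ij}.$$

For $u\in\mathbb R^I$, define the server prices, the reduced costs and the dual objective by

$$q_j(u)=\max_i\,[C_{ij}-u_i]_+,\qquad \Delta_{ij}(u)=u_i+q_j(u)-C_{ij}\ge0,\qquad D(u)=\boldsymbol\lambda\cdot u+\boldsymbol\mu\cdot q(u).$$

By duality, $R(\boldsymbol\nu,\boldsymbol\sigma)=\min_u\{\boldsymbol\nu\cdot u+\boldsymbol\sigma\cdot q(u)\}$. Let $U^*$ be the set of minimizers of $D$. We often use the identity

$$\Lambda_u(x;\boldsymbol\sigma):=\sum_{i,j}x_{ij}\Delta_{ij}(u)+\sum_jq_j(u)\Big(\sigma_j-\sum_ix_{ij}\Big)=\sum_{i,j}u_ix_{ij}+\boldsymbol\sigma\cdot q(u)-C\cdot x. \tag{3}$$

For $u\in U^*$, complementary slackness gives $\Delta_{ij}(u)=0$ for $j\in S_i$. It also gives $q_j(u)=0$ for some $j$, because $\lambda<\mu$. Hence $\min_jC_{ij}\le u_i\le1$. Each $q_j$ is affine on $U^*$, since the $q_j$ are convex and $\boldsymbol\mu\cdot q$ is affine there.

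We call the instance *regular* if $U^*$ is a single point, and *critical* otherwise. Points of $U^*$ are supergradients of the concave function $R(\cdot,\boldsymbol\mu)$. So this function is Lipschitz, and almost every $\boldsymbol\lambda$ gives a regular instance. We call the instance *congested* if $q(u)\neq0$ for some $u\in U^*$.

We need two classical facts. By strict complementarity [GT56], there is $u^\circ\in U^*$ with $\Delta_{ij}(u^\circ)>0$ for all $j\notin S_i$. Hoffman's bound [Hof52] says that the distance from $y$ to a nonempty polyhedron $\{z:Az\le b\}$ is at most $\|[Ay-b]_+\|$ times a constant depending only on $A$. It gives

$$D(u)-R^*\ge c_0\operatorname{dist}(u,U^*). \tag{4}$$

It also gives, uniformly over feasible $(\boldsymbol\nu,\boldsymbol\sigma)$ and over $y\ge0$ with $\sum_iy_{ij}\le\sigma_j$,

$$\operatorname{dist}(y,X(\boldsymbol\nu,\boldsymbol\sigma))=O\Big([R(\boldsymbol\nu,\boldsymbol\sigma)-C\cdot y]_++\sum_i\Big|\sum_jy_{ij}-\nu_i\Big|\Big). \tag{5}$$

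**The Learning Constant:** Let $d_j(a,b)=\mathrm{KL}(\mathrm{Bern}(C_{aj})\,\|\,\mathrm{Bern}(C_{bj}))$. A class $b\ne a$ is a *mimic* of $a$ if $d_j(a,b)=0$ for all $j\in S_a$. The mimic is *harmless* if $S_a\subseteq S_b$, and *harmful* otherwise. Every mimic satisfies

$$u_b-u_a=\Delta_{bj}(u)-\Delta_{aj}(u)\qquad(j\in S_a,\ u\in\mathbb R^I). \tag{6}$$

Taking $u=u^\circ$ shows that a harmful mimic has $S_a\cap S_b=\emptyset$.

Let $B_a$ be the set of harmful mimics $b$ of $a$ with $d_j(a,b)<\infty$ for all $j$. If $B_a=\emptyset$, put $\mathcal A_a=\{0\}$. Otherwise let $d_{\min}$ be the smallest positive divergence, and put

$$\mathcal A_a=\Big\{\alpha_a\in[0,1/d_{\min}]^J:\ \alpha_{aj}=0\text{ for }j\in S_a,\quad \sum_j\alpha_{aj}d_j(a,b)\ge1\text{ for }b\in B_a\Big\}.$$

The cap only makes the set compact: truncating a coordinate at $1/d_{\min}$ preserves the other constraints. Define

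$$\Psi(\alpha)=\max_{u\in U^*}\sum_{a,j}\lambda_a\alpha_{aj}\Delta_{aj}(u),\qquad K=\min_{\alpha\in\prod_a\mathcal A_a}\Psi(\alpha)=\max_{u\in U^*}\sum_a\lambda_a\min_{\alpha_a\in\mathcal A_a}\sum_j\alpha_{aj}\Delta_{aj}(u). \tag{7}$$

The last equality is the minimax theorem. Taking $u=u^\circ$ shows that $K>0$ exactly when some $B_a$ is nonempty. In particular, $K=0$ if no column of $C$ contains two equal entries.

## 3 Related Approaches and Their Limitations

**Utility-Guided Control:** The algorithm of [HXLB18] learns each client's payoffs from scratch, and its quadratic drift analysis produces the term $1/V$. Kim and Vojnović [KV21] share information between jobs through observed features, so the class of a job is known. Their bound also contains a term of order $1/V$.

**Matching While Learning:** The closest result on the learning term is [JKK21], which builds on [ATA89]. Under a condition that makes the shadow prices unique, it identifies the optimal coefficient of $\log N/N$, and obtains $O(\log\log N/N)$ when that coefficient vanishes. Our $K$ is the counterpart of that coefficient. We also take from [JKK21] the ideas of guessing a class and then confirming it, and of tolerating some kinds of misclassification. Their policy needs the payoff matrix, the arrival rates and $N$. Their continuum model has no random fluctuations in demand, so it does not address the backlog.

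**Queue-Length Based Control:** With known payoffs, logarithmic backlog trade-offs go back to Neely [Nee06]. Huang and Neely [HN11] show that max-weight queues [TE92] concentrate exponentially around a unique Lagrange multiplier. We use that idea, with the drift method of [Haj82]. Non-degeneracy plays a similar role in dynamic matching [KAG24], and [QV26] studies reward–queue length trade-offs for a queue with controlled arrivals. In our problem the queue to which a client belongs is itself unknown. Finding it consumes capacity, and errors change the arrival rates of the queues. The main work is to show that the dual problem stays sharp under these changes.

**Bandits with Finitely Many Models:** Our test belongs to the line of sequential designs begun by Chernoff [Che59]. Bounded regret for a known finite family of models is studied in [PK20], and learning the family from earlier users in [ALB13]. These works have no capacity constraints. Our lower bound on learning uses the change of measure of [LR85], in the form of [GMS19].

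## 4 Dynamic Assignment with Calibration and Screening

### 4.1 The Algorithm

The algorithm has one parameter, an integer $V\ge1$. It estimates the classes from the first $V$ clients. It then labels each later client with a short test, and schedules the labeled clients by a max-weight rule.

**Algorithm 1: Calibrate, Screen and Schedule**

*Step 1: Calibrate (once).*

1. Serve the first $V$ clients one after another, one task per slot, sending each client's tasks to the servers cyclically. Let $t_V$ be the arrival slot of the last of them, $\tau$ her departure slot, and $\hat N$ their mean number of tasks. Put
$$\hat\lambda=V\hat N/t_V,\qquad g=\min\{\lceil V/4\rceil,\lceil\hat N\rceil\},\qquad \eta=g^{-1/3}.$$
2. Take the $g$ clients with the most tasks, breaking ties by arrival order, and compute their vectors of empirical mean payoffs. (An empty mean is $0$.) Give each in turn the first existing label whose vector is within $\eta$ of hers in the maximum norm. If there is none, create a label with her vector. This yields $\hat I$ labels with vectors $[\hat C_{aj}]$. Let $\hat\lambda_a$ be $\hat\lambda$ times the fraction of the $g$ clients with label $a$.
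3. Let $\hat R$ be the value of (2) for $(\hat{\boldsymbol\lambda},\boldsymbol\mu,\hat C)$. Let $\hat{\mathcal P}$ be the set of its feasible points with value at least $\hat R-\eta$. Put
$$\hat x_{aj}=\max_{x\in\hat{\mathcal P}}x_{aj},\qquad \hat S_a=\{j:\hat x_{aj}>\sqrt\eta\},\qquad \hat\kappa=\min_{a,\ j\in\hat S_a}\hat x_{aj}.$$
4. Compute divergences $\hat d_j(a,b)$ from $\hat C$, setting them to $0$ when $|\hat C_{aj}-\hat C_{bj}|\le\eta$. From $\hat S$ and $\hat d$, define mimics and the sets $\hat B_a,\hat{\mathcal A}_a$ as in Section 2. Choose $\hat\alpha\in\prod_a\hat{\mathcal A}_a$ to minimize
$$\max_{(u,w)\in\hat{\mathcal D}}\ \sum_{a,j}\hat\lambda_a\alpha_{aj}(u_a+w_j-\hat C_{aj}),$$
where $\hat{\mathcal D}=\{(u,w)\in[0,1]^{\hat I+J}:\ u_a+w_j\ge\hat C_{aj}\text{ for all }a,j,\ \ \hat{\boldsymbol\lambda}\cdot u+\boldsymbol\mu\cdot w\le\hat R+\eta\}$.
5. Put $L=\log\hat N$, $m=\lfloor L^2\rfloor+1$, $W=\mu+V/\hat I$, and
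$$h=\log(64\hat I\hat\lambda/\hat\kappa)+\sqrt L\cdot\mathbf 1\{\text{some }\hat B_a\ne\emptyset\}.$$
There is one queue per label. Clients waiting at time $\tau$ join queue $1$ *by default*.

*Step 2: Screen.* Divide the slots after $\tau$ into blocks $0,1,2,\dots$ of length $2m$. In block $r\ge1$, test the first two clients who arrived in block $r-1$, one in each half of the block. A test uses one task per slot and at most $m$ tasks.

During a test, let $\hat\ell_b$ be the log-likelihood of the client's payoffs so far under row $b$ of $\hat C$. The *leader* $a$ is the first maximizer of $\hat\ell$, and $z_b=\hat\ell_a-\hat\ell_b$. Repeatedly apply the first rule that fits.

- **Sweep.** If $z_b<h$ for some mimic $b$ of $a$, or $z_b<\infty$ for some harmful mimic $b\notin\hat B_a$, use a uniformly random server.
- **Serve.** If $z_b<L$ for some $b\neq a$ that is not a mimic of $a$, use a uniformly random server in $\hat S_a$.
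- **Confirm.** If $z_b<L$ for some $b\in\hat B_a$, use server $j$ with probability proportional to $\hat\alpha_{aj}$.
- **Stop.** Give the client label $a$.

At the end of block $r$, the remaining arrivals of block $r-1$ join the queues of their labels. Those without a label join queue $1$ by default.

*Step 3: Schedule (every slot $t>\tau$).* Let $n_a(t)$ be the length of queue $a$, and put $u_a(t)=2-n_a(t)/W$. Server $j$ selects a label $a$ that maximizes $\hat C_{aj}-u_a(t)$. If the maximum is positive, each of its units not used by Step 2 serves the oldest client of queue $a$ not yet served in this slot. Otherwise those units idle.

If an instruction in items 3–5 or in a test is undefined, for example because a program is infeasible, the affected tests are abandoned. The blocks and Step 3 are always defined.

We comment on three features of the design.

**One Task per Client:** A positive maximum in Step 3 implies $n_a(t)>W>\mu$. So there are always enough distinct clients, every assigned task exists, and no task waits at a server.

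**Two Confidence Levels:** A harmless mimic of $a$ may receive label $a$ with probability of order $e^{-h}$. The oracle already sends some of that class's tasks to each server of $S_a$, and $\kappa$ measures how many such errors it can absorb. All other errors have probability $O(1/N)$.

**Complexity:** Step 1 solves $\hat IJ+2$ linear programs of polynomial size, the last obtained by dualizing the inner maximum in item 4. Each later decision takes $O(\hat IJ)$ arithmetic operations.

### 4.2 Main Results

The first result bounds the backlog. It does not require the calibration to be accurate.

**Theorem 1.** *Under Algorithm 1, for all $t$,*

$$\mathbb E[n(t)]\le3(\mu+1)V+5\mu+\frac{\mu}{\mu-\lambda}.$$

The second is the main theorem.

**Theorem 2.** *For every instance there are constants $\beta_0,\dots,\beta_3>0$ such that, for all $N$, $V$ and $T$, Algorithm 1 satisfies*

$$G_T\le\beta_1\phi(V)+\frac{K\log N+\beta_2\big(1+K(\log N)^{2/3}\big)}{N}+\beta_3\frac{NV}{T}, \tag{8}$$

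*where $\phi(V)=e^{-\beta_0V}$ if the instance is regular and $\phi(V)=1/V$ if it is critical.*

The third gives lower bounds.

**Theorem 3.** *Fix an instance, and let $N$ be sufficiently large. Consider any horizon $T$ and any policy, which may know the instance, $N$ and $T$. Put $\bar n=1+\frac1T\sum_{t\le T}\mathbb E[n(t)]$.*

*(a) $G_T\ge K\big(\log N-O(\log\log N)\big)/N$.*

*(b) Let $S_0=\bigcap_iS_i$. Suppose that $\sum_{j\in S_0}\mu_j<\lambda$ and that each server in $S_0$ has the same mean payoff for all classes. (Both conditions hold if $S_0=\emptyset$.) Then $G_T=\Omega(1/N)$.*

*(c) If the instance is congested, then $G_T\ge e^{-O(\bar n)}$. If in addition all $C_{ij}>0$ and $T\ge2N$, then $\max_{t\le T}tG_t=\Omega(N\log(T/N))$.*

*(d) If the instance is critical, then $G_T=\Omega(1/\bar n)$. If in addition $T\ge N$, then $G_T=\Omega(\sqrt{N/T})$.*

On a regular instance, take $V=\lceil\beta_0^{-1}\log N\rceil$ and $T\ge N^2\log N$. The gap is then $(K+o(1))\log N/N$, and it is $O(1/N)$ if $K=0$. The backlog is $O(\log N)$. By part (c), on a congested instance every policy whose gap is polynomially small in $N$ has backlog $\Omega(\log N)$. On a critical instance, part (d) shows that a gap of order $\log N/N$ needs backlog $\Omega(N/\log N)$, and (8) attains this.

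For a given horizon $T\ge2N$, take $V=\lceil\beta_0^{-1}\log(T/N)\rceil$ in the regular case and $V=\lceil\sqrt{T/N}\rceil$ in the critical case. For every $t\le T$, the first and third terms of (8) then contribute $O(N\log(T/N))$ and $O(\sqrt{NT})$, respectively, to the cumulative loss $tG_t$. These are the orders in parts (c) and (d).

## 5 Examples

Each example has two servers with $\mu_1=\mu_2=1$.

**The Instance Simulated in [HXLB18]:** Let $\lambda_1=\lambda_2=0.6$, with payoff vectors $(0.9,0.1)$ and $(0.9,0.3)$. Then $S_1=\{1\}$, $S_2=\{1,2\}$ and $U^*=\{(0.3,0.3)\}$, and the prices are $(0.6,0)$. The only mimic is class 2, which is a harmless mimic of class 1. So the instance is regular and congested, $K=0$, and Theorem 3(b) applies. The optimal long-run gap is $\Theta(1/N)$, and the least backlog that attains this order is $\Theta(\log N)$. In comparison, (1) gives a gap of order $\sqrt{\log N/N}$ with a backlog of order $\sqrt{N/\log N}$. The order $\log N/N$, mentioned as a lower bound in [HXLB18], is therefore not a lower bound on every instance.

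**A Harmful Mimic:** Let $\lambda_1=\lambda_2=0.4$, with payoff vectors $(\frac12,\frac12-s)$ and $(\frac12,\frac12+s)$, where $0<s<\frac12$. Then $S_i=\{i\}$, $B_1=\{2\}$, $B_2=\emptyset$ and $K=0.2/\log\frac{1+2s}{1-2s}$. Since $K\to\infty$ as $s\to0$, no bound of order $\log N/N$ can have a constant independent of $C$.

**A Critical Instance:** Take one class with $\lambda=1$ and payoff vector $(0.9,0.3)$. Then $U^*=[0.3,0.9]$. There is no class to identify, yet every policy has gap $\Omega(1/\bar n)$.

## 6 Proofs

This section proves Theorem 2. Since $G_T\le\lambda$, enlarging $\beta_1$ and $\beta_2$ makes (8) trivial when $V$ or $N$ is below any fixed constant. We therefore assume throughout that both are sufficiently large. Put $\varepsilon=N^{-2/5}$.

### 6.1 Reformulation as a Labeled System

The first lemma, proved in Appendix A.1, describes the outcome of Step 1.

**Lemma 4.** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)=O(\phi(V)+1/N)$, determined by the observations up to $\tau$ and the classes of the first $V$ clients, on which the following hold.*

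*(i) $N/2\le\hat N\le2N$, $\tau=O(NV)$, and $O(V)$ clients arrive by time $\tau$.*

*(ii) Labels and classes are in one-to-one correspondence, and we identify them. Moreover $|\hat C_{aj}-C_{aj}|\le\varepsilon$, and $\hat C_{aj}=C_{aj}$ when $C_{aj}\in\{0,1\}$.*

*(iii) The sets $\hat S_a$, $\hat B_a$ and the mimic relations are the true ones. Both $\hat\kappa/\kappa$ and $\hat\lambda/\lambda$ lie in $[1/2,2]$.*

*(iv) $\operatorname{dist}(\hat\alpha_a,\mathcal A_a)=O(\varepsilon)$ and $\Psi(\hat\alpha)\le K+O(\min\{V,N\}^{-1/3})$.*

For the rest of Section 6 we condition on the data that determine $\mathcal G$, and assume that $\mathcal G$ holds. If $K=0$, then $h=\Theta(1)$ and $\hat\alpha=0$. If $K>0$, then $\sqrt L\le h=\sqrt L+O(1)$.

Let $\ell_b$ be the log-likelihood of a tested client's payoffs under the true row $b$ of $C$. For $i\ne a$, put $\omega_{ia}=e^{1-h}$ if $i$ is a harmless mimic of $a$, and $\omega_{ia}=2e/N$ otherwise. The next lemma concerns a client with unlimited tasks. A real test is the same process, cut short if the client leaves.

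**Lemma 5.** *(a) Under every class, the test fails to stop within $m$ tasks with probability $O(1/N)$.*

*(b) If the test stops with label $a$, then $e^{\ell_i-\ell_a}\le\omega_{ia}$ for all $i\neq a$. In particular, a class-$i$ client is labeled $a$ by the test with probability at most $\omega_{ia}$.*

*(c) For class $i$ and $j\notin S_i$, the expected number of test tasks sent to $j$ is at most $\hat\alpha_{ij}\log N+O(h)$.*

The queue lengths at the start of block $r\ge1$ do not depend on the arrivals of block $r-1$. Hence the tests in block $r$, and the clients who join at its end, are independent of those queue lengths. Their law is the same for all $r\ge1$.

Put $p=2m/N$. Let $e_{ij}$ be the expected number of class-$i$ test tasks at server $j$ per slot of such a block. Let $p\nu_{ia}$ be the expected number of class-$i$ clients who join queue $a$ at its end. Since task counts are memoryless,

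$$\lambda_i=\sum_je_{ij}+\sum_a\nu_{ia}. \tag{9}$$

The expected number of arrivals beyond the second in a block is $O(p^3)=O(p/N)$. By Lemma 5(a), the expected number of default labels per block is therefore $O(p/N)$. By Lemma 5(b),

$$\nu_{ia}\le\lambda_i\omega_{ia}+O(1/N)\qquad(i\ne a). \tag{10}$$

Step 3 faces task arrival rates $\nu_a=\sum_i\nu_{ia}$ and capacities $\sigma_j=\mu_j-\sum_ie_{ij}$. By (9), $\sum_a\nu_a<\sum_j\sigma_j$. Define

$$F(u)=C\cdot e+\boldsymbol\nu\cdot u+\boldsymbol\sigma\cdot q(u),\qquad\text{so that}\qquad\min F=C\cdot e+R(\boldsymbol\nu,\boldsymbol\sigma).$$

The vector $\boldsymbol\nu$ need not tend to $\boldsymbol\lambda$ as $N$ grows. Even so, $F$ is sharp around $U^*$, and its minimum is close to $R^*$.

**Lemma 6.** *There is $\Gamma=(\Psi(\hat\alpha)\log N+\Theta(h))/N$ such that, for every $u$ with nearest point $\bar u\in U^*$,*

$$F(u)\ge F(\bar u)+\frac{c_0}4\|u-\bar u\|,\qquad|F(\bar u)-R^*|\le\Gamma.$$

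### 6.2 Bounding the Payoff Gap

Let $1,\dots,k$ be the blocks of positive index that are complete by time $T$. They cover all but $O(NV)$ slots. We may assume that they cover at least $T/2$ slots, since otherwise $T=O(NV)$ and the conditional gap is trivially $O(NV/T)$. Let $\bar y_{aj}$ be the expected number of tasks from queue $a$ served at $j$ per slot of these blocks. Put $\chi=\phi(V)+NV/T$.

**Lemma 7.** *We have $\sum_a\bar y_{aj}\le\sigma_j$, $\ |\sum_j\bar y_{aj}-\nu_a|=O(\chi)$, and $C\cdot\bar y\ge R(\boldsymbol\nu,\boldsymbol\sigma)-O(\chi)$.*

*Proof of Theorem 2.* Lemmas 6 and 7 give

$$C\cdot e+C\cdot\bar y\ge\min F-O(\chi)\ge R^*-\Gamma-O(\chi). \tag{11}$$

The left side would be the payoff per slot if all labels were correct. To bound the difference, we first show that Step 3 rarely serves queue $a$ outside $S_a$. By (3), Lemma 7, (11) and Lemma 6,

$$\Lambda_{u^\circ}(\bar y;\boldsymbol\sigma)=F(u^\circ)-C\cdot e-C\cdot\bar y+O(\chi)\le2\Gamma+O(\chi).$$

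All terms of $\Lambda_{u^\circ}$ are nonnegative, and $\Delta_{aj}(u^\circ)>0$ for $j\notin S_a$. Therefore

$$\sum_a\sum_{j\notin S_a}\bar y_{aj}=O(\Gamma+\chi). \tag{12}$$

Clients with default labels bring $O(NV+T/N)$ tasks to the queues in expectation. Now consider a client labeled $a$ by her test. Condition on all arrival times, task counts, test observations and assignments. Step 3 never uses the payoffs it earns, so the posterior probability that her class is $i$ is proportional to $\lambda_ie^{\ell_i}$. By Lemma 5(b), it is $O(\omega_{ia})$ for $i\neq a$. Harmless mimics of $a$ have mean payoff $C_{aj}$ at every $j\in S_a$. So a task of hers served at $j$ in Step 3 has conditional mean payoff at least

$$C_{aj}-O(1/N)-O(e^{-h})\,\mathbf 1\{j\notin S_a\}.$$

Payoffs outside the $k$ blocks are nonnegative. By (11) and (12), the conditional gap is thus at most

$$\Gamma+O(e^{-h}\Gamma+1/N+\chi)=\Gamma+O(1/N+\chi).$$

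Here $e^{-h}\Gamma=O(1/N)$, because $\Gamma=O(1/N)$ when $K=0$, while $\Gamma=O(L/N)$ and $h\ge\sqrt L$ when $K>0$.

When $K>0$, Lemma 4(iv) gives

$$N\Gamma\le K\log N+O\big(V^{-1/3}\log N+\sqrt{\log N}\big).$$

If $V\ge(\log N)/(2\beta_0)$, the error term is $O((\log N)^{2/3})$. Otherwise $\log N/N=O(\phi(V))$, so $\Gamma=O(\phi(V))$. Finally, the event $\mathcal G^c$ adds at most $\lambda\,\mathbb P(\mathcal G^c)=O(\phi(V)+1/N)$ to the gap. This proves (8). □

It remains to prove Lemmas 5–7.

### 6.3 Proof of Lemma 5: Handling Payoff Uncertainty

Let the true class be $i$. By Lemma 4(ii), either $\hat\ell_b=\ell_b=-\infty$, or $|\hat\ell_b-\ell_b|=O(m\varepsilon)\le1/2$. Also $\ell_i$ is finite almost surely.

*Part (b).* When the test stops with label $a$, we have $z_b\ge h$ for harmless mimics $b$ of $a$, and $z_b\ge L\ge\log(N/2)$ for all other $b\ne a$. This gives the likelihood-ratio bound. Summing it over the histories that end with label $a$ gives the probability bound.

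*A counting inequality.* Fix $b\ne i$ and $s\in(0,1)$. Let $Z$ be the increment of $\ell_b-\ell_i$ in one step. Then $\mathbb E[e^{sZ}\mid\text{past}]\le1$. Suppose that steps are marked on the basis of the past, and that every marked step has $\mathbb E[e^{sZ}\mid\text{past}]\le e^{-\gamma}$. Then

$$\exp\big(s(\ell_b-\ell_i)+\gamma\cdot\#\{\text{marked steps so far}\}\big)$$

is a nonnegative supermartingale. Stopping it just before marked step number $r+1$ gives

$$\mathbb P\{\text{marked step }r+1\text{ occurs and starts with }\ell_i-\ell_b\le y\}\le e^{sy-\gamma r}. \tag{13}$$

Consider a Serve or Confirm step with leader $a$, triggered by $b$. For a constant $c_1\in(0,1/J]$, it picks a server with $C_{aj}\ne C_{bj}$ with probability at least $2c_1$. For Serve this holds because $b$ is not a mimic. For Confirm it follows from Lemma 4(iv), since $\hat\alpha_a$ and the $d_j(a,b)$ are bounded.

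Call a step *$b$-informative* if it picks a server with $C_{bj}\ne C_{ij}$ with probability at least $c_1$. Such a step has $\mathbb E[e^{Z/2}\mid\text{past}]\le e^{-c}$. For $y\ge0$, let $H_b(y)$ count the $b$-informative steps that start with $\ell_i-\ell_b\le y$. Marking these steps in (13) gives

$$\mathbb P\{H_b(y)>r\}\le e^{y/2-cr},\qquad\mathbb E[H_b(y)]=O(1+y). \tag{14}$$

*Sweep steps.* These are $b$-informative for every $b\ne i$, because the rows of $C$ are distinct. There are three kinds.

- A sweep with leader $a\ne i$ is counted by $H_a(1)$.
- A sweep with leader $i$, triggered by $z_b<h$, is counted by $H_b(h+1)$.
- Any other sweep has leader $i$ and is triggered by some $b$ with $\ell_b>-\infty$ and $d_j(i,b)=\infty$ for some $j$. It makes $\ell_b=-\infty$ with probability at least $c$. So the number of these sweeps has a geometric tail.

The expected number of sweeps is therefore $O(h)$.

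*Part (a).* Consider again a Serve or Confirm step with leader $a$, triggered by $b$. If $C_{aj}\ne C_{bj}$, one of the two differs from $C_{ij}$. So the step is $b'$-informative for some $b'\in\{a,b\}\setminus\{i\}$. Since $\hat\ell_i\le\hat\ell_a<\hat\ell_b+L$, it is counted by $H_{b'}(L+1)$. Combine this with the classification of sweeps, (14) and $h\le L$. The test uses $m>L^2$ tasks with probability $O(e^{L/2-cL^2})=O(1/N)$.

*Part (c), wrong leader.* Take a Serve step with leader $a\neq i$. If $i$ is a harmless mimic of $a$, the step uses a server of $S_i$. If $i$ is not a mimic of $a$, the step is counted by $H_a(1)$.

The remaining cases are Serve steps in which $i$ is a harmful mimic of $a$, and Confirm steps with leader $a\ne i$. In the first case $i\in B_a$, because $z_i<\infty$ and Sweep did not apply. So in both cases $B_a\neq\emptyset$, and $z_i\ge h\ge\sqrt L$. The process $e^{\ell_a-\ell_i}$ is a nonnegative supermartingale, so such a step ever occurs with probability at most $Ie^{1-\sqrt L}$. These steps contribute $O(me^{-\sqrt L})=O(1)$ tasks in expectation.

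*Part (c), correct leader.* Serve steps with leader $i$ use $S_i$. Let $Y$ be the number of Confirm steps with leader $i$. We may assume $B_i\ne\emptyset$, so that $A:=\sum_j\hat\alpha_{ij}=\Theta(1)$. For $b\in B_i$ the increment $Z$ is bounded. By Lemma 4(iv), its conditional mean in such a step is at most $-(1-O(\varepsilon))/A$. Take $s=L^{-1/2}$. Then

$$\mathbb E[e^{sZ}\mid\text{past}]\le1-s(1-O(\varepsilon))/A+O(s^2)\le e^{-\gamma},\qquad\gamma=s(1-O(s))/A.$$

Each of these steps starts with $\ell_i-\ell_b\le L+1$ for some $b\in B_i$. By (13) and a union bound, $\mathbb P\{Y>r\}\le\min\{1,Ie^{s(L+1)-\gamma r}\}$. Summing over $r\ge0$,

$$\mathbb E[Y]\le1+\frac{s(L+1)+\log I+1}{\gamma}=AL+O(\sqrt L)=A\log N+O(h).$$

Each of these steps uses $j$ with probability $\hat\alpha_{ij}/A$. Adding the contributions of all kinds of steps proves (c). □

### 6.4 Proof of Lemma 6: Absorbing Wrong Labels

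By (9) and the definition of $\boldsymbol\sigma$,

$$F(u)=D(u)-\sum_{i,j}e_{ij}\Delta_{ij}(u)-\sum_{i\ne a}\nu_{ia}(u_i-u_a)=D(u)-P_1(u)-P_2(u).$$

Here $P_1$ collects the terms $\nu_{ia}(u_i-u_a)$ in which $i$ is a harmless mimic of $a$, and $P_2$ collects all other terms of the two sums.

Apply (3) to an optimal $x$ with $x_{ij}=\bar x_{ij}$. It gives

$$0\le\Delta_{ij}(u)\le(D(u)-R^*)/\kappa\qquad(j\in S_i).$$

If $i$ is a harmless mimic of $a$, then $S_a\subseteq S_i$, so (6) gives $|u_i-u_a|\le(D(u)-R^*)/\kappa$. By (10), Lemma 4(iii) and the choice of $h$, the coefficients $\nu_{ia}$ in $P_1$ sum to at most

$$I\lambda e^{1-h}+O(1/N)\le e\kappa/16+O(1/N)\le\kappa/2.$$

Hence $|P_1(u)|\le(D(u)-R^*)/2$. In particular, $P_1(\bar u)=0$.

The function $P_2$ is Lipschitz with constant $O(m/N)$, by (10) and $\sum_{i,j}e_{ij}\le\lambda m/N$. With (4), this gives

$$F(u)-F(\bar u)\ge\tfrac12(D(u)-R^*)-O(m/N)\|u-\bar u\|\ge\tfrac{c_0}4\|u-\bar u\|.$$

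Finally, $F(\bar u)=R^*-P_2(\bar u)$. We have $\Delta_{ij}(\bar u)=0$ for $j\in S_i$ and $\Delta_{ij}(\bar u)\le2$ for all $j$. So Lemma 5(c) and (10) give $|P_2(\bar u)|\le(\Psi(\hat\alpha)\log N+O(h))/N$. □

### 6.5 Proof of Lemma 7: Handling Uncertain Client Dynamics

Fix a block $r\ge1$, and condition on the value $u$ of $u(t)$ at its start. Let $\xi$ be the change in the vector of queue lengths over the block. The next block starts at $u'=u-\xi/W$. Let $y_{aj}$ be the conditional expected number of tasks from queue $a$ served at $j$ per slot. Each task is its client's last with probability $1/N$, so

$$\mathbb E[\xi_a]=p\Big(\nu_a-\sum_jy_{aj}\Big),\qquad\sum_ay_{aj}\le\sigma_j. \tag{15}$$

The expected queue lengths are $O(V)$, by (20) in Appendix A.3 and Lemma 4(i). Averaging (15) over the blocks, and using $pk\ge T/(2N)$, proves the first two claims.

Let $\zeta\ge\|\xi\|$ count the clients who join or leave the queues during the block. It is dominated by a sum of independent Bernoulli variables with total mean $(\lambda+\mu)p$. Therefore

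$$\mathbb E[\zeta^2e^\zeta]\le\mathbb E[e^{2\zeta}]-1=O(p). \tag{16}$$

Define $\hat q$ like $q$, with $\hat C$ in place of $C$. In slot $t$, each available unit of server $j$ obtains weight $\hat q_j(u(t))$, where serving queue $a$ has weight $\hat C_{aj}-u_a(t)$ and idling has weight $0$. Within the block, $\|u(t)-u\|\le\zeta/W$. Hence

$$\sum_{a,j}y_{aj}(\hat C_{aj}-u_a)\ge\boldsymbol\sigma\cdot\hat q(u)-O(1/W).$$

By (15), this is

$$\hat C\cdot y+u\cdot\mathbb E[\xi]/p\ \ge\ \boldsymbol\nu\cdot u+\boldsymbol\sigma\cdot\hat q(u)-O(1/W). \tag{17}$$

Note that $W=\Theta(V)$, and that $\|u\|=O(1)$ in block $1$ by Lemma 4(i).

*Critical instances.* Let $y^*$ be the point of $X(\boldsymbol\nu,\boldsymbol\sigma)$ nearest to $\bar y$. By weak duality, $\boldsymbol\nu\cdot u+\boldsymbol\sigma\cdot\hat q(u)\ge\hat C\cdot y^*$. Also

$$u\cdot\xi=\tfrac W2\big(\|u\|^2-\|u'\|^2\big)+\|\xi\|^2/(2W).$$

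Average (17) over the blocks and telescope. With (16), this gives

$$\hat C\cdot(y^*-\bar y)\le O\big(1/W+W/(pk)\big)=O(\chi).$$

Put $z=C\cdot(y^*-\bar y)=R(\boldsymbol\nu,\boldsymbol\sigma)-C\cdot\bar y$. By Lemma 4(ii) and (5),

$$z\le O(\chi)+O(\varepsilon)\|y^*-\bar y\|\le O(\chi)+O(\varepsilon)\big([z]_++\chi\big).$$

For large $N$ this yields $[z]_+=O(\chi)$, as required.

*Regular instances.* Let $U^*=\{u^*\}$. By (15) and $\hat C_{aj}-u_a^*\le\hat q_j(u^*)$,

$$\hat C\cdot y+u^*\cdot\mathbb E[\xi]/p\le\boldsymbol\nu\cdot u^*+\boldsymbol\sigma\cdot\hat q(u^*).$$

Subtract this from (17), and use $|\hat q_j-q_j|\le\varepsilon$ and Lemma 6. We obtain

$$(u-u^*)\cdot\mathbb E[\xi]/p\ge\tfrac{c_0}4\|u-u^*\|-O(\varepsilon+1/W). \tag{18}$$

Fix a constant $\delta_0>0$ such that $6\delta_0$ is smaller than every positive number among the $\Delta_{aj}(u^*)$ and $q_j(u^*)$. Put $\Phi_r=W\|u-u^*\|$. Then $|\Phi_{r+1}-\Phi_r|\le\zeta$. If $\Phi_r\ge\delta_0W$, then

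$$\Phi_{r+1}-\Phi_r\le-\frac{(u-u^*)\cdot\xi}{\|u-u^*\|}+\frac{\|\xi\|^2}{2\Phi_r}.$$

By (16) and (18), the right side has conditional mean at most $-c_0p/8$ for large $N$ and $V$.

Now use $e^x\le1+x+x^2e^{|x|}$ and (16). For a small constant $\theta\in(0,1]$, the conditional mean of $e^{\theta(\Phi_{r+1}-\Phi_r)}$ is at most $1-cp$ when $\Phi_r\ge\delta_0W$. It is at most $1+O(p)$ in every case. Taking expectations,

$$\mathbb E[e^{\theta\Phi_{r+1}}]\le(1-cp)\,\mathbb E[e^{\theta\Phi_r}]+O(p)\,e^{\theta\delta_0W}.$$

Since $\Phi_1=O(V)$, iteration gives $\mathbb E[e^{\theta\Phi_r}]\le e^{O(V)-cp(r-1)}+O(e^{\theta\delta_0W})$.

Call block $r$ *bad* if $\Phi_r+\zeta>2\delta_0W$. By Markov's inequality and (16), this has probability at most

$$\min\{1,e^{O(V)-cp(r-1)}\}+O(e^{-\theta\delta_0W}).$$

The first term sums over $r$ to $O(V/p)$. So the expected fraction of bad blocks is $O(\chi)$, provided $\beta_0\le\theta\delta_0/I$.

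In a block that is not bad, each weight $\hat C_{aj}-u_a(t)$ is within $2\delta_0+\varepsilon\le3\delta_0$ of $C_{aj}-u_a^*$. The option chosen by server $j$ is therefore within $6\delta_0$ of the best option for the latter weights. By the choice of $\delta_0$, server $j$ serves queue $a$ only if $\Delta_{aj}(u^*)=0$, and idles only if $q_j(u^*)=0$. Thus only bad blocks contribute to $\Lambda_{u^*}(\bar y;\boldsymbol\sigma)$, which is $O(\chi)$. By (3), the second claim and weak duality,

$$C\cdot\bar y\ge\boldsymbol\nu\cdot u^*+\boldsymbol\sigma\cdot q(u^*)-O(\chi)\ge R(\boldsymbol\nu,\boldsymbol\sigma)-O(\chi).\qquad\square$$

## 7 Conclusion

An operator who knows nothing about the clients can match, to leading order, the learning loss of one who knows all their statistics. On congested instances, the backlog needed for this is logarithmic in $N$ when the dual solution is unique, and nearly linear in $N$ otherwise.

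Several questions remain. We have not matched the constants in the exponents of Theorems 2 and 3(c). We have not determined the optimal order of the gap when $K=0$ and the hypothesis of Theorem 3(b) fails. Finally, because our constants depend on $C$, the bound (1) can be the smaller one when classes are nearly indistinguishable at the given $N$. It would be useful to have one algorithm with both guarantees.

## A Appendix

### A.1 Proof of Lemma 4

Put $v=\min\{V,N\}$. Let $\delta=v^{-2/5}$ in the critical case, and let $\delta$ be a small constant in the regular case. Define $\mathcal G$ by three conditions.

1. Both $\hat N/N$ and $\lambda t_V/(NV)$ are within $\delta$ of $1$. At least $\lceil V/4\rceil$ of the first $V$ clients have at least $N/2$ tasks. At most $4(1+\lambda)V$ clients arrive in the first $2NV(1+1/\lambda)$ slots.
2. Among the $g$ selected clients, the frequency of each class $i$ is within $\delta$ of $\lambda_i/\lambda$.
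3. Every empirical mean payoff of a selected client is within $\varepsilon$ of its true value.

The two ratios in condition 1 are averages of $V$ independent mean-one variables with tails $\mathbb P\{\,\cdot>x\}\le e^{1-x}$. Each client has at least $N/2$ tasks with probability at least $1/2$. By the Bernstein and Chernoff bounds, condition 1 fails with probability $O(e^{-cV\delta^2})$.

Fix arrival times and task counts that satisfy condition 1. Then $g=\Theta(v)$. The selected clients have independent classes, and each has at least $\lfloor N/(2J)\rfloor$ independent samples at every server. By Hoeffding's inequality, conditions 2 and 3 fail with probability $O(e^{-cv\delta^2}+Ne^{-cN^{1/5}})$. For small enough $\beta_0$, the total failure probability is $O(\phi(V)+1/N)$ in both cases.

*Claims (i) and (ii).* Claim (i) follows from $\tau\le t_V+V\hat N$. On $\mathcal G$ we have $\eta=\Theta(v^{-1/3})$, so $\varepsilon=o(\eta)$ as $v\to\infty$. Two selected clients are therefore within $\eta$ of each other exactly when they have the same class. Every class is represented, by condition 2. Means equal to $0$ or $1$ are estimated exactly. This gives (ii).

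It also gives $\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda\|=O(\delta)$ and $\hat d_j(a,b)=(1+O(\varepsilon))\,d_j(a,b)$, with the values $0$ and $\infty$ reproduced exactly.

*Reference rates.* Put $\boldsymbol\lambda'=\boldsymbol\lambda$ in the critical case and $\boldsymbol\lambda'=\hat{\boldsymbol\lambda}$ in the regular case. In both cases $\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda'\|=o(\eta)$. Let $R',D',\bar x',\Psi'$ refer to the instance $(\boldsymbol\lambda',\boldsymbol\mu,C)$.

In the regular case, (4) gives $D'(u)-D'(u^*)\ge(c_0-O(\delta))\|u-u^*\|$. So in both cases $D'$ has minimizer set $U^*$, and

$$D'(u)-R'\ge\tfrac{c_0}2\operatorname{dist}(u,U^*).$$

Complementary slackness at $u^\circ$ gives $\bar x'_{aj}=0$ for $j\notin S_a$. By (5) and the Lipschitz continuity of $R(\cdot,\boldsymbol\mu)$, the set $X(\cdot,\boldsymbol\mu)$ is Lipschitz in the Hausdorff distance. Hence $|\bar x'_{aj}-\bar x_{aj}|=O(\delta)$.

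*Claim (iii).* We have $\hat R=R'+o(\eta)$. By (5), every point of $\hat{\mathcal P}$ is within $O(\eta)$ of $X(\boldsymbol\lambda',\boldsymbol\mu)$. Conversely, every point of $X(\boldsymbol\lambda',\boldsymbol\mu)$ is within $o(\eta)$ of $X(\hat{\boldsymbol\lambda},\boldsymbol\mu)$, and the latter set lies in $\hat{\mathcal P}$ because $2\hat\lambda\varepsilon\le\eta$. Thus $|\hat x_{aj}-\bar x'_{aj}|=O(\eta)$. The threshold $\sqrt\eta$ therefore recovers $S_a$, and (iii) follows.

*Claim (iv).* Scaling by $1+O(\varepsilon)$ and truncating at the cap maps each of $\mathcal A_a$ and $\hat{\mathcal A}_a$ into the other. So their Hausdorff distance is $O(\varepsilon)$.

Let $\hat q$ be as in Section 6.5. For $u\in U^*$, the point $(u,\hat q(u))$ belongs to $\hat{\mathcal D}$. Conversely, if $(u,w)\in\hat{\mathcal D}$, then $w\ge\hat q(u)$ and

$$[D'(u)-R']+\boldsymbol\mu\cdot(w-\hat q(u))\le2\eta.$$

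Hence $(u,w)$ is within $O(\eta)$ of $(\bar u,q(\bar u))$ for some $\bar u\in U^*$. On bounded sets, the objective that defines $\hat\alpha$ is thus within $O(\eta)$ of $\Psi'$. It follows that $\Psi'(\hat\alpha)\le\min_{\prod_a\mathcal A_a}\Psi'+O(\eta)$. In the critical case this is (iv).

In the regular case, $\Psi'(\hat\alpha)$ is a sum of the class costs $\sum_j\hat\alpha_{aj}\Delta_{aj}(u^*)$ with weights $\lambda'_a=\Theta(1)$. Each class cost is at least its minimum over $\mathcal A_a$, less $O(\varepsilon)$. So each is also at most that minimum plus $O(\eta)$. Summing with weights $\lambda_a$ gives (iv). □

### A.2 Proof of Theorem 3: Lower Bounds

Let $x_{ij}(t)$ be the number of class-$i$ tasks served at $j$ in slot $t$. Let $Q_i(t)$ be the number of class-$i$ clients present at the end of that slot. Write $\Lambda_u(t)=\Lambda_u(x(t);\boldsymbol\mu)$. By memorylessness, the expected number of unserved class-$i$ tasks at time $T$ is $N\,\mathbb E[Q_i(T)]$. So for $u\in U^*$, identity (3) gives

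$$TG_T=\sum_{t\le T}\mathbb E[\Lambda_u(t)]+N\sum_iu_i\,\mathbb E[Q_i(T)]. \tag{19}$$

All terms are nonnegative. In words, a served task costs $\Delta_{ij}(u)$, an idle unit costs $q_j(u)$, and an unserved task costs $u_i$.

*Part (a).* Let $u^\star$ attain the last maximum in (7), and put $u=(1-1/\log N)u^\star+u^\circ/\log N$. Then $\Delta_{ij}(u)\ge(1-1/\log N)\Delta_{ij}(u^\star)$ for all $i,j$, and $\Delta_{ij}(u)\ge c/\log N$ for $j\notin S_i$.

Fix $t\le T$, and let $\mathbb P_i$ denote probability given that a class-$i$ client arrives in slot $t$. Let $Y$ be her number of tasks, and $Y_j$ the number served at $j$ by time $T$. Her expected cost is

$$r_i=\mathbb E_i\Big[\sum_jY_j\Delta_{ij}(u)+u_i\Big(Y-\sum_jY_j\Big)\Big].$$

By (19), it suffices to show $\sum_i\lambda_ir_i\ge K(\log N-O(\log\log N))$ for every $t$. We may therefore assume that $r_i\le\log^2N$ for all $i$.

Take $b\in B_i$, put $s=N/\log N$, and let $E=\{Y\ge2s,\ \sum_{j\notin S_i}Y_j\le s\}$. By a union bound and Markov's inequality,

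$$\mathbb P_i(E^c)\le2s/N+O(\log^3N/s)=O(1/\log N).$$

On $E$, at least $s$ of her tasks are served in $S_i$ or left unserved. Under class $b$, each of them costs at least $u_b-u_i\ge c/\log N$, by (6) and $S_i\cap S_b=\emptyset$. So $\mathbb P_b(E)=O(\log^4N/N)$.

Consider the joint law of the observed history and $Y$. Under $\mathbb P_i$ and $\mathbb P_b$ it differs only through her payoffs. The chain rule for divergence and the data-processing inequality give

$$\sum_j\mathbb E_i[Y_j]\,d_j(i,b)\ge\mathbb P_i(E)\log\frac1{\mathbb P_b(E)}-\log2\ge L',$$

where $L'=\log N-O(\log\log N)$. Servers in $S_i$ contribute nothing to the left side. So if $B_i\neq\emptyset$, the vector $[\mathbf 1\{j\notin S_i\}\,\mathbb E_i[Y_j]/L']$, truncated at the cap, lies in $\mathcal A_i$. For every $i$ we conclude that

$$r_i\ge L'\min_{\alpha_i\in\mathcal A_i}\sum_j\alpha_{ij}\Delta_{ij}(u).$$

Multiplying by $\lambda_i$ and summing proves (a).

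*Part (b).* Take $u=u^\circ$. Call a client *exposed* once one of her tasks is served outside $S_0$, and let $A$ be the expected number of clients exposed by time $T$. Until she is exposed, the history has the same law under every class. So her first task outside $S_0$ has expected cost at least

$$\min_{j\notin S_0}\sum_i(\lambda_i/\lambda)\Delta_{ij}(u)>0.$$

By (19), $A=O(TG_T)$. Counting from that task on, exposed clients have $NA$ tasks in expectation.

If $u\ne0$, consider the unserved tasks of unexposed clients. Their expected number is at least $(\lambda-\sum_{j\in S_0}\mu_j)T-NA$, and each has expected cost $\boldsymbol\lambda\cdot u/\lambda>0$. If $u=0$, choose $j\notin S_0$, which exists because $\mu>\lambda$. Then $q_j(u)\ge\max_i\Delta_{ij}(u)>0$, and server $j$ has at least $T-NA$ idle units in expectation. In both cases $TG_T\ge cT-O(NTG_T)$, which gives (b).

*Part (c).* Fix $u\in U^*$ and $j$ with $q_j(u)>0$, and put $s=\lceil4N\bar n\rceil$. A given interval of at most $4s$ slots has no arrival with probability at least $e^{-O(\bar n)}$. If $T<4s$, server $j$ is idle throughout with at least this probability, and (19) gives the claim.

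Suppose $T\ge4s$. Markov's inequality gives $\sum_{t\le T-s}\mathbb P\{n(t)\le2\bar n\}\ge T/4$. Given $n(t)\le2\bar n$ and no arrivals in slots $t+1,\dots,t+s-1$, the expected number of available tasks is at most $2N\bar n\le s/2$. Server $j$ then has at least $s/2$ idle units in slots $t,\dots,t+s-1$ in expectation. Each slot lies in at most $s$ such windows. So the expected total number of idle units is at least $Te^{-O(\bar n)}$, and (19) gives $G_T\ge e^{-O(\bar n)}$.

If all payoffs are positive, then all $u_i>0$. Put $z=\max_{t\le T}tG_t/N$. Applying (19) at every horizon $t\le T$ gives $\bar n=O(1+z)$. Hence $zN/T\ge G_T\ge e^{-O(1+z)}$. For $T\ge2N$ this forces $z=\Omega(\log(T/N))$.

*Part (d).* Take distinct $u,u'\in U^*$, put $w=u-u'$, and define $Z(t)=\sum_iw_iQ_i(t)$. Let $\xi(t)=Z(t)-Z(t-1)$. Since $|w_i|\le1$, we have $|\xi(t)|\le\mu+1$. Write $\mathbb E_t$ for expectation given the history before slot $t$, including the classes of the clients.

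By (3) and $D(u)=D(u')$,

$$\Lambda_u(t)-\Lambda_{u'}(t)=\sum_iw_i\Big(\sum_jx_{ij}(t)-\lambda_i\Big).$$

Each task is its client's last with probability $1/N$. Therefore

$$|\mathbb E_t[\xi(t)]|\le\mathbb E_t[\Lambda_u(t)+\Lambda_{u'}(t)]/N.$$

Also $\mathbb E_t[\xi(t)^2]=\Theta(1/N)$. The upper bound holds because an arrival or departure has probability $O(1/N)$. For the lower bound, consider an arrival from a class with $w_i\ne0$ together with no departure.

Let $B=1+\frac1T\sum_{t\le T}\mathbb E|Z(t-1)|$ and $B'=2B+\mu+1$. Define $f(z)=z^2/(2B')$ for $|z|\le B'$, and $f(z)=|z|-B'/2$ otherwise. This function is convex, $|f'|\le1$, and $f(z)\le|z|$. Moreover,

$$f(Z(t))-f(Z(t-1))\ge f'(Z(t-1))\,\xi(t)+\frac{\xi(t)^2}{2B'}\,\mathbf 1\{|Z(t-1)|\le2B\}.$$

By Markov's inequality, the probabilities of the indicator events sum to at least $T/2$. Taking expectations and summing gives

$$\sum_i(u_i+u_i')\,\mathbb E[Q_i(T)]\ge\mathbb E[f(Z(T))]\ge\frac{cT}{NB}-\frac1N\sum_{t\le T}\mathbb E[\Lambda_u(t)+\Lambda_{u'}(t)].$$

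By (19) for $u$ and for $u'$, this says $2G_T\ge c/B$. Since $|Z(t-1)|\le n(t)$, we have $B\le\bar n$. This proves the first claim.

For the second, split $Z$ into its martingale part and its drift. This gives $\mathbb E|Z(t)|\le O(\sqrt{T/N})+2TG_T/N$ for $t\le T$. If $T\ge N$ and $G_T\le\sqrt{N/T}$, then $B=O(\sqrt{T/N})$. So $G_T=\Omega(\sqrt{N/T})$ in every case. □

### A.3 Proof of Theorem 1: The Expected Number of Clients

This proof makes no assumption on $N$, $V$ or the outcome of the calibration. Let $A_\tau$ be the number of arrivals by time $\tau$. Since $\tau\le t_V+V\hat N$ is a stopping time, Wald's identity gives

$$\mathbb E[A_\tau]=(\lambda/N)\,\mathbb E[\tau]\le(1+\lambda)V.$$

Condition on the observations up to $\tau$ and the classes of the first $V$ clients. For $t\le\tau$ we have $n(t)\le A_\tau$. Now let $t>\tau$.

Call a slot after $\tau$ *full* if the queues hold more than $2W\hat I$ clients at its start. In a full slot $s$, some $u_a(s)$ is negative. So every server has a positive maximum in Step 3, and all $\mu$ units serve distinct clients.

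Attach to every unit in every slot an independent $\mathrm{Bern}(1/N)$ variable, which decides whether a task served there is its client's last. Let $\Xi(s)$ be the sum of these variables in slot $s$. It equals the number of departures when $s$ is full. Let $U(s)$ be the arrival indicator for $s>\tau$, and extend this sequence to $s\le\tau$ by independent copies.

Let $s_0$ be the last slot in $(\tau,t]$ that is not full, or $\tau+1$ if there is none. At the start of $s_0$ the queues hold at most $2W\hat I+A_\tau$ clients. Every client outside the queues arrived after slot $\max\{\tau,s_0-4m\}$. Hence

$$n(t)\le2W\hat I+A_\tau+\sum_{s=t-4m}^{t}U(s)+\sum_{s=s_0+1}^{t-1}\big(U(s-4m)-\Xi(s)\big).$$

Read backward from $t-1$, the last sum is at most the supremum of a random walk started at $0$. Its steps are i.i.d., with mean $-(\mu-\lambda)/N$ and variance at most $2\mu/N$. Kingman's inequality [Kin62] bounds the expected supremum of such a walk by the variance of a step divided by twice the absolute value of its mean. So, conditionally and for every $t$,

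$$\mathbb E[n(t)]\le2W\hat I+A_\tau+\frac{(4m+1)\lambda}N+\frac\mu{\mu-\lambda}. \tag{20}$$

Finally, $W\hat I=\mu\hat I+V\le(\mu+1)V$. Also $m\le\hat N$, because $\log^2x\le x-1$ for $x\ge1$, and $\mathbb E[\hat N]=N$. Taking expectations in (20) and using $\lambda<\mu$ proves the theorem. □
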